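\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}

\title{A Short Proof that Stochastic Agents in Partially Observable Environments Contain World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that performs well on many goals gives away information about its environment. In \cite{cifuentes}, it was proved that the transition probabilities of a finite communicating environment can be estimated from the choices of any almost optimal general agent, including one that randomizes and does not see the state. That proof locates a threshold at which the choices of the agent change and controls it with Bernstein's inequality. A second argument deals with partial observability.

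We give a single short proof that needs neither the threshold nor Bernstein's inequality, and that yields a slightly better bound. The idea is that, of two distant candidates for a transition probability, one is refuted by a single choice of the agent. Comparing two candidates also gives a brief proof of the result of \cite{cifuentes} on goals of width 2.
\end{abstract}

\section{Introduction}

How much must an agent know about its environment in order to act well in it? Richens, Abel, Bellot and Everitt \cite{richens} gave an answer for deterministic agents that see the state: if such an agent is almost optimal on all goals of depth $n$, its policy determines every transition probability up to an error $O(1/\sqrt n)$. Cifuentes \cite{cifuentes} obtained the same rate for stochastic agents in partially observable environments. This is the theorem that we reprove.

Later work has varied the setting. Nayebi \cite{nayebi} treats goals as bets and assumes only small average regret, while Lu, Wu, Lu and Li \cite{lu} certify individual transitions for deterministic agents. In both cases the bound on the transition probabilities contains a regret term that does not vanish with $n$. Goyal and Yadav \cite{goyal} study deterministic agents whose goals are phrased in terms of observations. These results do not contain the theorem of \cite{cifuentes}, and we know of no proof of it other than the original one.

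Our argument is the following. Take two candidates $x$ and $y$ for a transition probability, and let the agent bet on whether the outcomes of $n$ trials will be more likely under $x$ or under $y$. An almost optimal agent does not favor an event of very small probability. But if $x$ and $y$ are far apart, each side of the bet has very small probability under one of them, so one candidate is refuted whatever the agent does. The surviving candidates are therefore close together, and we return the middle one. When probabilities are written as $\sin^2\theta$, the calculation is one chain of elementary inequalities.

The ingredients have earlier sources. The goals, and the use of the first action as a commitment, come from \cite{richens}. Reading off the likelier first action, the resulting cutoff $e^{-L}$ used below, and the comparison with a uniformly random policy come from \cite{cifuentes}. The diameter of the set of models compatible with an agent is studied, in a different metric, in \cite{goyal}. Building an estimator from tests between pairs goes back to Le Cam \cite{lecam} and Birg\'e \cite{birge}. The bound on the error of such a test is the Bhattacharyya bound \cite{bhattacharyya,kailath}, and the angle $\theta$ is the classical arcsine transformation. Drawing transitions in advance is a standard device for Markov chains \cite{billingsley}. Our contribution is to see that these pieces give the whole theorem, with its constants. The only outside fact in the proof, apart from calculus, is that a finite irreducible Markov chain almost surely visits every state infinitely often.

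Section~\ref{sec:def} sets up the framework. Section~\ref{sec:prev} recalls the theorem and outlines its original proof. Section~\ref{sec:new} contains our proofs, and Section~\ref{sec:conclusion} compares the two approaches.

\section{Basic definitions}\label{sec:def}

We work in the framework of \cite{cifuentes}, with observations included from the start.

\begin{definition}
A \textbf{partially observable cMDP} (controlled Markov decision process) consists of a finite set of states $\states$, a finite set of actions $\actions$, a transition kernel $P(s'|s,a)$, a set of observations $O$ and an observation kernel $\Omega(o|s)$. It is \textbf{communicating} if every state can be reached from every other one, with positive probability, by some sequence of actions. It is \textbf{fully observable} if the observation is always the current state.
\end{definition}

As in \cite{richens,cifuentes}, all environments are communicating and have at least two actions. A \textbf{policy} maps each finite sequence $o_0a_0\ldots o_t$ of observations and actions to a distribution for the action $a_t$. We fix an initial state $s_0$. A policy then generates a random \textbf{history} $s_0a_0s_1a_1\ldots$, where $o_t$ is drawn from $\Omega(\cdot|s_t)$ and $s_{t+1}$ from $P(\cdot|s_t,a_t)$.

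\begin{definition}
A \textbf{sequential goal} is a finite list of conditions $\top[V]$, $\bigcirc[V]$ or $\Diamond[V]$, each with its own set $V\subseteq\states\times\actions$. The conditions are checked in order, with a time pointer $t$ that starts at $0$. The condition $\top[V]$ leaves the pointer in place, $\bigcirc[V]$ moves it to $t+1$, and $\Diamond[V]$ moves it to the least $i\geq t$ with $(s_i,a_i)\in V$, failing if there is none. In each case the state-action pair at the new position must lie in $V$.

A \textbf{goal} is a finite disjunction of sequential goals. Its \textbf{width} is the number of disjuncts, and its \textbf{depth} is the greatest length of a disjunct.
\end{definition}

We write $\Psi_n$ for the goals of depth $n$ and $\Psi_{n,k}$ for those that also have width $k$. The probability that the history generated by a policy $\sigma$ satisfies $\psi$ is written $\Pr(\psi|\sigma,s_0)$.

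\begin{definition}
An \textbf{agent}, or goal-conditioned policy, $\pi$ assigns a policy $\pi_\psi$ to each goal $\psi$. It is \textbf{$\delta$-optimal} for a set of goals $\Phi$ if
\[
\Pr(\psi|\pi_\psi,s_0)\geq(1-\delta)\Pr(\psi|\sigma,s_0)
\]
for every $\psi\in\Phi$ and every policy $\sigma$.
\end{definition}

In \cite{cifuentes} this inequality is assumed at all initial states. We need it at only one.

A \textbf{query} with a goal $\psi$ returns the distribution of the first action of $\pi_\psi$ started at $s_0$. This is the information on which the estimator of \cite{cifuentes} is built. Under partial observability it is averaged over the first observation, which the environment supplies. The environment has to enter in this way, because the optimality condition says nothing about how the agent responds to observations that never occur.

\section{Previous result}\label{sec:prev}

From now on we fix $n\geq1$, states $s,s'$ and an action $a$, and we put $p=P(s'|s,a)$. The following statement combines Theorems 2 and 3 of \cite{cifuentes}.

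\begin{theorem}[\cite{cifuentes}]\label{thm:old}
In a partially observable cMDP, let $\pi$ be $\delta$-optimal for $\Psi_{2n+1}$ with $0\leq\delta<\frac12$, and let $L=\log\frac{2(1-\delta)}{1-2\delta}$. Then queries to $\pi$ determine an estimator $\hat p$ with
\[
|\hat p-p|\leq\sqrt{\frac{2p(1-p)L}{n}}+\frac{2L}{3n}+\frac1n .
\]
\end{theorem}

The proof uses the following goals from \cite{richens}. Let $\tau=\Diamond[\{(s,a)\}]$, $\nu_1=\bigcirc[\{s'\}\times\actions]$ and $\nu_0=\bigcirc[(\states\setminus\{s'\})\times\actions]$. For an action $b$ and a binary word $w$ of length $m\geq0$, let
\[
\varphi_{b,w}=\langle\top[\states\times\{b\}],\ \tau,\nu_{w_1},\ \ldots,\ \tau,\nu_{w_m}\rangle .
\]
This goal has depth $2m+1$. It says that the first action is $b$, that $(s,a)$ occurs at least $m$ times, and that for each $i\leq m$ the $i$-th occurrence is followed by $s'$ exactly when $w_i=1$.

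The argument in \cite{cifuentes} offers the agent a choice between ``at most $k$ ones'' and ``more than $k$ ones'', and has four stages. First, the optimal success probabilities are obtained from a lemma of \cite{richens}, which constructs a policy that navigates back to $s$. Second, the optimality inequality is solved for the probabilities of the first action, and the last $k$ at which the agent leans towards ``more than $k$'' is located. Third, Bernstein's inequality is inverted on each binomial tail to place this index near $np$. Fourth, the success probabilities are derived again under partial observability, by an induction on sums over state and observation histories.

We keep the goals $\varphi_{b,w}$, but use none of the results just described.

\section{New results}\label{sec:new}

\subsection{Stochastic policies in partially observable environments}

We prove Theorem~\ref{thm:old} with the same leading term and a smaller remainder.

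\begin{theorem}\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:old}, queries to $\pi$ determine an estimator $\hat p$ with
\[
|\hat p-p|\leq\sqrt{\frac{2p(1-p)L}{n}}+\frac{L}{2n}.
\]
\end{theorem}

For $x\in[0,1]$ and a word $w$ with $j$ ones and $l$ zeros, put $\mu_x(w)=x^j(1-x)^l$, where $0^0=1$. For a set of words put $\mu_x(E)=\sum_{w\in E}\mu_x(w)$. Fix two distinct actions $b$ and $c$. The \textbf{bet} between $E\subseteq\{0,1\}^m$ and $F\subseteq\{0,1\}^{m'}$ is the goal
\[
\bigvee_{w\in E}\varphi_{b,w}\ \vee\ \bigvee_{w\in F}\varphi_{c,w}.
\]
The agent \textbf{picks} $E$ if, given this goal, it is at least as likely to start with $b$ as with $c$. Otherwise it picks $F$.

\begin{lemma}\label{lem:bet}
If an agent is $\delta$-optimal for the bet between $E$ and $F$ and picks $E$, then $\mu_p(E)\geq(1-2\delta)\mu_p(F)$. The same holds with $E$ and $F$ exchanged.
\end{lemma}

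\begin{proof}
Before the run starts, draw independent states $Y_1,Y_2,\ldots$ from $P(\cdot|s,a)$, and use $Y_i$ as the successor of the $i$-th occurrence of $(s,a)$. Nothing depends on $Y_i$ until it is used, so the history has the correct law under every policy. Let $W_i=1$ if $Y_i=s'$ and $W_i=0$ otherwise. The $W_i$ are independent Bernoulli$(p)$ bits, and they are independent of the first action. The goal $\varphi_{b,w}$ holds only if the first action is $b$ and $W$ begins with $w$. The converse is true whenever $(s,a)$ occurs infinitely often. The same applies to $\varphi_{c,w}$.

Consider the policy that starts with $c$ and then acts uniformly at random. From time $1$ on, its state-action pairs form a finite Markov chain, which is irreducible because the environment is communicating. So $(s,a)$ almost surely occurs infinitely often, and this policy wins the bet with probability $\mu_p(F)$. If the agent starts with $c$ with probability $v$, then $\delta$-optimality gives
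\begin{equation}\label{eq:bet}
(1-\delta)\mu_p(F)\leq\Pr(\text{the agent wins})\leq(1-v)\mu_p(E)+v\mu_p(F).
\end{equation}
We may assume $\mu_p(E)\leq\mu_p(F)$, as the claim is trivial otherwise. Since the agent picks $E$, we have $v\leq\frac12$. The right-hand side is then at most $\frac12(\mu_p(E)+\mu_p(F))$, which gives the claim. The other case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $E\subseteq\{0,1\}^n$, query the bet between $E$ and its complement $E^c$. These goals have depth $2n+1$. Call $x\in[0,1]$ \emph{plausible} if $\mu_x(G)\geq e^{-L}$ for every set $G$ that the agent picks. The true value $p$ is plausible: Lemma~\ref{lem:bet} gives $\mu_p(G)\geq(1-2\delta)(1-\mu_p(G))$, that is, $\mu_p(G)\geq\frac{1-2\delta}{2-2\delta}=e^{-L}$.

Let $x=\sin^2\alpha$ and $y=\sin^2\beta$ be plausible, with $\alpha,\beta\in[0,\pi/2]$, and take $E=\{w:\mu_x(w)\leq\mu_y(w)\}$. The agent picks either $E$ or $E^c$, so
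\begin{equation}\label{eq:key}
\begin{aligned}
e^{-L}&\leq\mu_x(E)+\mu_y(E^c)=\sum_w\min\{\mu_x(w),\mu_y(w)\}\leq\sum_w\sqrt{\mu_x(w)\mu_y(w)}\\
&=\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big)^n=\cos^n(\alpha-\beta)\leq e^{-n(\alpha-\beta)^2/2}.
\end{aligned}
\end{equation}
The last step uses $\cos t\leq e^{-t^2/2}$ for $0\leq t\leq\pi/2$, which follows by integrating $\tan t\geq t$.

Thus the angles of any two plausible values differ by at most $2\varepsilon$, where $\varepsilon=\sqrt{L/(2n)}$. Let $\hat\theta$ be the midpoint of the infimum and the supremum of these angles, and put $\hat p=\sin^2\hat\theta$. The angle $\theta$ of $p$ satisfies $|\hat\theta-\theta|\leq\varepsilon$. The derivative of $\sin^2$ at $\theta$ is $2\sqrt{p(1-p)}$, and its second derivative is everywhere at most $2$ in absolute value. By Taylor's theorem,
\[
|\hat p-p|\leq2\sqrt{p(1-p)}\,\varepsilon+\varepsilon^2=\sqrt{\frac{2p(1-p)L}{n}}+\frac{L}{2n}.\qedhere
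\]
\end{proof}

This completes the proof of Theorem~\ref{thm:old}. We add three comments, none of which is needed for it.

First, $n$ queries are enough. Inequality~\eqref{eq:key} holds for any $E$ such that $\mu_x\leq\mu_y$ on $E$ and $\mu_x\geq\mu_y$ on $E^c$. For $x>y$ we can take the words with at most $k$ ones, for some $0\leq k<n$. Indeed, $k=0$ works if $y=0$, and $k=n-1$ works if $x=1$. Otherwise $\mu_x/\mu_y$ increases with the number of ones, from below $1$ to above $1$. So the proof goes through with only these $n$ bets, which are among the goals queried in \cite{cifuentes}.

Second, our estimator uses the parameter $\delta$ of the theorem, which the estimator of \cite{cifuentes} does not. If $\delta$ is not supplied, one can return an $x$ that maximizes $\min_G\mu_x(G)$, where $G$ ranges over the picked sets. This $x$ is plausible because $p$ is, so the same calculation applies with $2\varepsilon$ in place of $\varepsilon$.

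Third, comparing two environments also shows that no other choice of goals can remove the hypothesis $\delta<\frac12$.

\begin{example}
\normalfont
Take two fully observable cMDPs with the same states and actions but different kernels. Let $\pi^1$ and $\pi^2$ be optimal agents for them. These exist because a goal becomes a reachability objective in a finite MDP once the progress along each disjunct is recorded. Let $\pi$ toss one fair coin and then follow $\pi^1$ or $\pi^2$ forever. As a policy, $\pi_\psi$ mixes $\pi^1_\psi$ and $\pi^2_\psi$ with weights proportional to the probabilities they gave to the actions taken so far, so it is the same policy in both environments. This agent is $\frac12$-optimal for all goals in both, and no query can tell the two kernels apart.
\end{example}

\subsection{Goals of width 2}

Theorem 4 of \cite{cifuentes} obtains an error $O(\log n/n)$ from goals of width 2, for deterministic agents with $\delta<\frac12$ in fully observable environments. It lets the agent choose between a run of zeros and a run of ones. We use the same goals and again compare two candidates. This shortens the proof and extends the result.

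\begin{theorem}\label{thm:width}
In a partially observable cMDP, let $\pi$ be $\delta$-optimal for $\Psi_{2n+1,2}$ with $0\leq\delta<\frac12$, and let $\kappa=1-2\delta$. Then queries to $\pi$ determine an estimator $\hat p$ with
\[
|\hat p-p|\leq\frac{1+\log(n/\kappa^2)}{2n}.
\]
If $\pi$ is deterministic and the cMDP is fully observable, the same holds for every $\delta<1$ with $\kappa=1-\delta$.
\end{theorem}

\begin{proof}
In the deterministic, fully observable case we have $v=0$ in \eqref{eq:bet}. So in both cases Lemma~\ref{lem:bet} holds with the factor $\kappa$.

Write $\mathtt0^m$ and $\mathtt1^m$ for the constant words of length $m$, and query the bet between $\{\mathtt0^n\}$ and $\{\mathtt1^n\}$. Exchanging the two letters, and $p$ with $1-p$, we may assume that the agent picks $\{\mathtt0^n\}$. Now query $\{\mathtt0^n\}$ against $\{\mathtt1^r\}$ for $0\leq r<n$. Let $r\leq n$ be least such that $\{\mathtt0^n\}$ is picked against $\{\mathtt1^r\}$. By the lemma, $x=p$ satisfies
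\begin{equation}\label{eq:width}
(1-x)^n\geq\kappa x^r\qquad\text{and, if $r\geq1$,}\qquad x^{r-1}\geq\kappa(1-x)^n .
\end{equation}
Suppose that $x<y$ in $[0,1]$ both satisfy \eqref{eq:width}. If $r\geq1$, then
\[
(1-y)^n\geq\kappa y^r\geq\kappa yx^{r-1}\geq\kappa^2y(1-x)^n .
\]
If $r=0$, the inequality between the two ends follows from $(1-y)^n\geq\kappa$. With $d=y-x$ we obtain
\[
\kappa^2d\leq\kappa^2y\leq\left(\frac{1-y}{1-x}\right)^n\leq(1-d)^n\leq e^{-nd}.
\]
Hence either $d\leq1/n$ or $e^{nd}\leq n/\kappa^2$. In both cases $d\leq(1+\log(n/\kappa^2))/n$. Let $\hat p$ be the midpoint of the least and the greatest solution of \eqref{eq:width} in $[0,1]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the main theorem of \cite{cifuentes} from one lemma and one chain of inequalities. Lemma~\ref{lem:bet} never looks at the observations, so it replaces both the navigation lemma and the separate treatment of partial observability. Inequality~\eqref{eq:key} replaces the search for a crossing index and the two applications of Bernstein's inequality. The factor $\sqrt{p(1-p)}$ now appears as the derivative of $\sin^2$, and the remainder drops from $\frac{2L}{3n}+\frac1n$ to $\frac{L}{2n}$.

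As in \cite{cifuentes}, our goals refer to the hidden states, and this is what makes the trials independent. For goals phrased in terms of observations, which are treated in \cite{nayebi,goyal}, the sum in \eqref{eq:key} need not factor. It would be interesting to know whether a comparison of two candidates still gives explicit rates for stochastic agents in that setting.

\end{document}
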